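# The storage cost of estimating equation estimation in data cubes

Claude

*Autonomous unpublished manuscript*

A data cube must return the estimating equation (EE) estimate for any union of its cells after the raw data are gone. We determine how much has to be stored when the cells may have different distributions. We assume a bounded monotone score, a parameter in a ball of fixed dimension, and a well conditioned mean equation. To each score we attach a number $m^*(n)$, where $n$ is the cell size. A weighted subsample of each cell, of any larger order than $m^*(n)$, gives an estimator that is asymptotically equivalent to the EE estimator for each query with an interior target. The number of cells is unrestricted. Conversely, suppose that the cube has at least a constant times $\log n$ cells. For nondegenerate Lipschitz scores, and for quantile regression, no data structure with $o(m^*(n))$ bits per cell is uniformly root-$N$ consistent, where $N$ is the size of the query. This holds even if the structure is built from all cells jointly. The upper bound counts records and the lower bound counts bits.

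For regression with bounded covariates and $p\ge2$ coefficients, including an intercept, $m^*(n)$ has order $(\log n)^{p-1}$ for logistic regression, $n^{p/(p+3)}$ for Huber's estimator and $n^{p/(p+1)}$ for quantile regression. Under the conditions of the lower bound, $O(\log n)$ bits per cell can suffice only if the score functions span a finite-dimensional space.

**Keywords and phrases:** Estimating equation, Data cube, Data squashing, Mergeable summary, Heterogeneous data, Storage lower bound.

## 1. INTRODUCTION

A data warehouse divides its records into $K$ base cells and answers queries about unions of cells. For least squares, the regression cube [6] does this exactly with a fixed number of sums per cell. Lin and Xi [19] sought the same service for nonlinear estimating equations. Their aggregated EE (AEE) estimator uses the local estimate and one derivative matrix from each cell. It is asymptotically equivalent to the EE estimator if the score is smooth, all cells estimate the same parameter, and $K$ grows slowly. Later theory for one-round aggregation allows more cells [27], treats quantile regression [26], and gives bounds in bits [24], again for a common distribution.

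However, analysts query different parts of a cube because those parts may differ. The pooled EE estimator remains well defined in that case, but the AEE estimator need not be close to it. We therefore ask how much any method must store to reproduce the pooled estimator for a given estimating equation.

We answer this question for bounded monotone scores in fixed dimension, up to the number of bits in a weighted record. One sequence $b_1\ge b_2\ge\cdots$, defined from the score, controls both directions.

* Each cell can be reduced to at most $2m$ weighted records. The error added to a query on $D$ cells of equal size has order at most $b_m/\sqrt{mD}$. A summary can be built by any sequence of merges with no increase in its error bound.
* For nondegenerate Lipschitz scores, and for quantile regression, every data structure with $m$ bits per cell has worst-case error of at least this order. The bound applies when this error exceeds a constant multiple of the sampling error and $C\log n\le D\le cK$, where $n$ is the cell size.

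The second statement is stronger than a communication lower bound. The data structure may inspect all cells together, exploit relations among them and precompute answers. In the worst case none of this improves on compressing each cell separately and adding the resulting equations.

Section 2 sets up the problem and Section 3 constructs the estimator. Section 4 states the general theorems, and Section 5 evaluates them for three regression methods. Section 6 treats roll-ups and data streams. Section 7 discusses related work and limitations. The proofs are in the Appendix.

## 2. AGGREGATION OVER CELLS THAT DIFFER

Let $\Theta\subset\mathbb R^p$ be a closed ball of radius $\rho>0$, and let $\psi(z,\beta)\in\mathbb R^p$, $\beta\in\Theta$, be a score. All observations are independent. Cell $k$ contains $n_k$ records $z_{ki}$ and has estimating function
$$M_k(\beta)=\sum_{i=1}^{n_k}\psi(z_{ki},\beta).$$
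A *query* is a set $I\subset\{1,\dots,K\}$. Write $D=|I|$, $N=\sum_{k\in I}n_k$ and $M_I=\sum_{k\in I}M_k$. The EE estimator $\hat\beta_I$ is a root of $M_I$.

For a distribution $P$, put $P\psi(\beta)=\int\psi(z,\beta)\,dP(z)$. Let $P_I$ be the average distribution of the $N$ queried observations. The *target* $\beta_I$ is the zero of $P_I\psi$.

To cover discontinuous scores, we call $\tilde\beta\in\Theta$ a *root* of a map $G$ if
$$G(\beta)^T(\beta-\tilde\beta)\le0\quad\text{for all }\beta\in\Theta.\tag{1}$$
We call $G$ *monotone* if $(G(\beta)-G(\beta'))^T(\beta-\beta')\le0$ for all $\beta,\beta'$. A monotone map has a root [8], and each of its zeros is a root. If $-G$ is a subgradient of a convex loss, every minimizer of that loss on $\Theta$ is a root. Our results hold for any measurable choice of roots.

The AEE formula can fail even for two cells. Take logistic regression with only an intercept and equal cells with success probabilities $0.5$ and $0.9$. The EE estimator tends to $\log(7/3)\approx0.85$. The AEE estimator, which weights the local estimates by their derivatives, tends to $(0.09\log9)/0.34\approx0.58$. In this example, saving the counts repairs the error. We will see that with one continuous covariate, no fixed number of statistics of $O(\log n)$ bits each can do so.

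## 3. THE SQUASHED EE ESTIMATOR

We measure how well weight can be moved among $m+1$ records without changing their estimating function. For bounded functions $\phi_0,\dots,\phi_m:\Theta\to\mathbb R^p$, define
$$b(\phi_0,\dots,\phi_m)^2=\min_a\ \sup_{\beta\in\Theta}E\Big\|\sum_{i=0}^m a_i\phi_i(\beta)\Big\|^2.\tag{2}$$
The minimum is over random unit vectors $a$ in $\mathcal H=\{a\in\mathbb R^{m+1}:\sum_i a_i=0\}$. The objective is a lower semicontinuous function of the matrix $Eaa^T$, which ranges over a compact set. Hence the minimum is attained. By diagonalizing this matrix, we may take an optimal $a$ with at most $m$ values.

Define the *widths* of the score and its *critical size* by
$$b_m=\sup_{z_0,\dots,z_m}b\big(\psi(z_0,\cdot),\dots,\psi(z_m,\cdot)\big),\qquad m^*(n)=\min\{m\ge1:nb_m^2\le m\}.\tag{3}$$
The sequence $b_m$ is nonincreasing, and $b_m\le\sqrt2\sup\|\psi\|$.

A *summary* of $n$ records is a subset of them with positive weights that add up to $n$. Raw records have weight one. Fix $m$ and proceed as follows.

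1. **Merging.** Concatenate the raw records or summaries to be combined. Let $n$ be their total weight. Call a record *light* if its weight is below $n/m$.
2. **Compression.** While there are more than $m$ light records, choose $m+1$ of them, with weight vector $w$. Let the optimal vector in (2) for these records equal $a^{(j)}$ with probability $q_j$. Let $t_j^\pm>0$ be the largest $t$ for which $w\pm ta^{(j)}\in[0,n/m]^{m+1}$. Draw $j$ with probability proportional to $q_j/(t_j^+t_j^-)$. Replace $w$ by $w+t_j^+a^{(j)}$ with probability $t_j^-/(t_j^++t_j^-)$, and by $w-t_j^-a^{(j)}$ otherwise. Delete records of weight zero.
3. **Aggregation.** Let $\tilde M_k(\beta)=\sum_iw_{ki}\psi(z_{ki},\beta)$ be the weighted estimating function of cell $k$. The *squashed EE (SEE) estimator* $\tilde\beta_I$ is a root of $\tilde M_I=\sum_{k\in I}\tilde M_k$.

All selections are taken to be measurable, and each move uses fresh randomness. Every move reduces the number of light records, so Step 2 terminates. Because the weights are positive, a convex estimation problem remains convex.

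**Theorem 3.1.** *Let $\psi$ be bounded. Fix any $n$ records with estimating function $M$, and any tree of merges that combines them using Steps 1 and 2. The final summary has at most $2m$ records. Its weighted estimating function satisfies, for every $\beta\in\Theta$,*
$$E\tilde M(\beta)=M(\beta),\qquad E\|\tilde M(\beta)-M(\beta)\|^2\le n^2b_m^2/m.$$

The bound does not involve the depth or shape of the tree.

## 4. ASYMPTOTIC PROPERTIES AND OPTIMALITY

Fix $0<\kappa\le L$. Let $\mathcal P=\mathcal P(\kappa,L)$ be the convex set of distributions $P$ for which $P\psi$ is $L$-Lipschitz on $\Theta$ and
$$(P\psi(\beta)-P\psi(\beta'))^T(\beta-\beta')\le-\kappa\|\beta-\beta'\|^2.\tag{4}$$
We use three conditions.

(C1) $\|\psi\|\le B$, and $\psi(z,\cdot)$ is monotone for every $z$.

(C2) There are $Q_0,\dots,Q_J\in\mathcal P(2\kappa,L)$ and $\eta>0$ such that, for every $\beta\in\Theta$, the convex hull of $Q_0\psi(\beta),\dots,Q_J\psi(\beta)$ contains the ball of radius $\eta$ about zero.

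(C3) $\psi(z,\cdot)$ is $(L/2)$-Lipschitz for every $z$.

Monotonicity is the derivative-free form of the semidefiniteness assumed in [19]. Condition (C2) is a nondegeneracy condition: suitable data can push the root in any direction. Only the lower bounds use (C2) and (C3). Throughout, $c$ and $C$ denote positive constants that depend only on $p,\rho,B,\kappa,L,\eta,J$ and, in the examples, on the chosen score.

**Theorem 4.1.** *Assume (C1). Suppose that each cell has at most $n$ records, that $P_I\in\mathcal P$, and that $P_I\psi$ has a zero $\beta_I\in\Theta$.*

*(a) For all $t>0$,*
$$P(\|\tilde\beta_I-\beta_I\|\ge t)\le\frac{C(1+nb_m^2/m)}{Nt^2},\qquad P(\|\hat\beta_I-\beta_I\|\ge t)\le\frac C{Nt^2}.$$

*(b) Along any sequence of such cubes and queries with $nb_m^2/m\to0$ and*
$$\sqrt N\,\operatorname{dist}(\beta_I,\partial\Theta)\to\infty,\tag{5}$$
*we have $\sqrt N\|\tilde\beta_I-\hat\beta_I\|\to0$ in probability.*

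There is no condition on $K$ or on the individual cells. In particular, a cell may have a singular design or only one value of the response.

For the converse, let every cell contain $n$ observations, drawn from $P_k$ in cell $k$. A *store with $S$ bits per cell* consists of two maps. The first sends the raw data of the entire cube to one of at most $2^{KS}$ values. The second sends this value and a query $I$ to an answer $\check\beta_I$. The maps may share unlimited randomness and are otherwise arbitrary.

**Theorem 4.2.** *Under (C1)–(C3) there are constants $c,C$ with the following property. Let $m\ge1$, $n\ge2$ and $S\ge0$, and put*
$$\varepsilon=c\,b_m\,m^{-1/2}e^{-CS/m}.\tag{6}$$
*Suppose that $\varepsilon\ge n^{-1/2}$ and $C\log n\le D\le cK$. For every store with $S$ bits per cell, there are $P_1,\dots,P_K\in\mathcal P$ and a query $I$ on $D$ cells such that $\beta_I\in\Theta$ exists, $\operatorname{dist}(\beta_I,\partial\Theta)\ge\varepsilon/\sqrt D$, and*
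$$P\big(\|\check\beta_I-\beta_I\|\ge\varepsilon/\sqrt D\big)\ge1/2.$$

With $S=m$, this is the order $b_m/\sqrt{mD}$ of the compression term in Theorem 4.1(a). Together the two theorems locate the storage threshold.

**Corollary 4.3.** *Assume (C1)–(C3). Let $n\to\infty$, and let the cells have size $n$ and distributions in $\mathcal P$.*

*(a) If $m/m^*(n)\to\infty$, the SEE and EE estimators are asymptotically equivalent along every sequence of queries with targets in $\Theta$ satisfying (5).*

*(b) Suppose that $K\ge C\log n$, $S\ge1$ and $S/m^*(n)\to0$. For every sequence of stores there are cubes and queries satisfying (5) along which $\sqrt N\|\check\beta_I-\hat\beta_I\|$ is not bounded in probability.*

The exponential factor in (6) also identifies the equations that behave like least squares. The next result is an analogue, for aggregation, of the Pitman–Koopman–Darmois theorem on sufficient statistics.

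**Corollary 4.4.** *Assume (C1)–(C3), and let $q$ be the dimension of the linear span of the functions $\psi(z,\cdot)$. If $q<\infty$, at most $2q+2$ weighted records reproduce each $M_k$ exactly. If $q=\infty$ and $K\ge C\log n$, the conclusion of Corollary 4.3(b) holds whenever $S=O(\log n)$.*

## 5. LOGISTIC, HUBER AND QUANTILE REGRESSION

Let $p\ge2$, $z=(u,y)$ and $x=(1,u^T)^T$ with $u\in[-1,1]^{p-1}$. We consider the following scores.

* Logistic regression: $\psi=x\{y-\mu(x^T\beta)\}$, with $\mu(t)=1/(1+e^{-t})$ and $y\in\{0,1\}$.
* Huber regression: $\psi=x\max\{-h,\min(y-x^T\beta,h)\}$, with $h>0$ and $y\in\mathbb R$.
* Quantile regression: $\psi=x\{\tau-1(y<x^T\beta)\}$, with $0<\tau<1$ and $y\in\mathbb R$.

**Theorem 5.1.** *Let $\kappa$ be small enough and $L$ large enough. All three scores satisfy (C1) and (C2), and the first two satisfy (C3). Their widths and critical sizes are as follows.*

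| Score | $b_m$ | Order of $m^*(n)$ |
|---|---|---|
| Logistic | between $e^{-Cm^{1/(p-1)}}$ and $Ce^{-cm^{1/(p-1)}}$ | $(\log n)^{p-1}$ |
| Huber | of order $m^{-3/(2p)}$ | $n^{p/(p+3)}$ |
| Quantile | of order $m^{-1/(2p)}$ | $n^{p/(p+1)}$ |

*Theorem 4.2 and Corollary 4.3 also hold for quantile regression, although (C3) fails.*

For logistic regression, the main example of [19], the bounds agree when both are counted in bits.

**Theorem 5.2.** *Consider logistic regression with $\kappa,L$ as in Theorem 5.1 and cells as in Corollary 4.3. Let $C\log n\le K\le n^\gamma$ for a fixed $\gamma>0$. Then $O((\log n)^p)$ bits per cell suffice for asymptotic equivalence along all queries with targets in $\Theta$ satisfying (5). With $c(\log n)^p$ bits per cell, the conclusion of Corollary 4.3(b) holds.*

## 6. APPLICATIONS: ROLL-UPS AND DATA STREAMS

### 6.1 Application to roll-ups

A warehouse often replaces daily cells by monthly cells, and later by yearly cells. By Theorem 3.1, a yearly summary obtained in this way has the same error bound as one computed from the raw data. Theorem 4.1 therefore applies to any union of disjoint stored summaries, with $n$ the largest number of records that one of them represents.

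### 6.2 Application to data streams

A stream is a merge tree that adds one record at a time. Our procedure then holds at most $2m+1$ records. Under the conditions of Theorem 4.1, its error after $N$ observations is $O_P(N^{-1/2}+b_m/\sqrt m)$, whatever their order. A single change of distribution already forces the second term.

**Theorem 6.1.** *Assume (C1)–(C3), or take the quantile score as in Theorem 5.1. Let $N\ge C$ and $m\ge1$. For every one-pass algorithm that keeps $S$ bits between observations, there is a stream of $N$ independent observations with the following properties. Their distributions lie in $\mathcal P$ and change at most once. The pooled target $\beta_0\in\Theta$ exists. The output differs from $\beta_0$ by at least $c\,b_mm^{-1/2}e^{-CS/m}$ with probability at least $1/2$.*

## 7. CONCLUSIONS AND RELATED WORK

Under our conditions, the equation $nb_m^2=m$ determines the storage needed for EE queries on a heterogeneous cube. Weighted subsamples attain it, and joint compression of the cube cannot improve on them by more than the length of a weighted record. This also supplies, for a score-specific form of data squashing [10], the general guarantee whose absence was noted in [19].

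The closest upper bounds come from the literature on data summaries. Polynomial summaries for generalized linear models appear in [13]. Mergeable summaries are studied in [1], and optimal quantile sketches in [14]. Karnin and Liberty [15] obtain streaming subsamples from discrepancy bounds, with additional logarithmic or iterated logarithmic factors. Their guarantee is uniform in $\beta$. Ours is pointwise, which suffices by a version of the usual convexity argument [23]. Huang and Yi [12] relate distributed range counting to discrepancy and use the cancellation of unbiased errors across sites.

The closest lower bounds are those of Li, Lin and Woodruff [18], for evaluating $\ell_p$ and hinge losses of one data set in fixed dimension. Their hinge exponent agrees with our Huber exponent, and the quantile exponent is that of halfspace discrepancy [2, 21]. We do not claim these geometric exponents as new. Our contribution is the characterization for general scores, at the level of the estimator, against arbitrary data structures for the whole cube.

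The compression step combines the martingale moves of balanced sampling [9], a weight threshold as in [7], and directions chosen by a semidefinite program as in [3]. The duality in Lemma A.2 uses the argument of Kiefer and Wolfowitz [16] and is related to determinant bounds for discrepancy [22]. The clustering argument for Theorem 5.1 follows [20].

Several limitations remain. For Huber and quantile regression we have not removed the gap between records and bits. Our guarantee applies to each query chosen independently of the randomization, rather than to all $2^K$ queries simultaneously. The cube lower bound uses arbitrary unions, and smaller families of queries may be cheaper. Finally, the constants depend on $p$, and we make no claim about the time needed to solve (2) for a general score.

## APPENDIX A. PROOFS

We use the following standard facts. Write $\mathrm{KL}$ for relative entropy.

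**Fact A.1** (a consequence of Brouwer's theorem). *Suppose that $F$ is continuous and satisfies (4) on the closed ball of radius $r$ about $\beta$. If $\|F(\beta)\|\le\kappa r$, then $F$ has a zero in that ball.*

**Fact A.2** ([25], [4]). *A centered Gaussian vector $x$ satisfies $P(\max_i|x_i|\le1)\ge\prod_iP(|x_i|\le1)$. A standard Gaussian vector conditioned on a symmetric convex set has mean zero and covariance at most $\mathrm{Id}$.*

**Fact A.3** (entropy form of the Brascamp–Lieb inequality [5]). *Let $\omega_i$ be finitely many unit vectors, and let $c_i\ge0$ satisfy $\sum_ic_i\omega_i\omega_i^T\preceq\mathrm{Id}$. For any random vector $g$,*
$$\sum_ic_i\,\mathrm{KL}\big(\omega_i^Tg\,\|\,N(0,1)\big)\le\mathrm{KL}\big(g\,\|\,N(0,\mathrm{Id})\big).$$

Fact A.3 is usually stated with the sum equal to $\mathrm{Id}$. The version above follows by adding the eigenvectors of the difference.

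*Proof of Theorem 3.1.* At termination, at most $m$ records are light and at most $m$ have weight at least $n/m$.

Condition on the past, and let $\xi$ be the change of weights in one move. Given $j$, it has mean zero and second moment matrix $t_j^+t_j^-a^{(j)}a^{(j)T}$. By the choice of the probabilities for $j$,
$$E\xi\xi^T=E\|\xi\|^2\sum_jq_ja^{(j)}a^{(j)T}.$$
Consequently, for every $\beta$,
$$E\Big\|\sum_i\xi_i\psi(z_i,\beta)\Big\|^2\le b_m^2E\|\xi\|^2=b_m^2E\big(\|w+\xi\|^2-\|w\|^2\big).$$
Order all moves in the tree, and give deleted records weight zero. The vector of all $n$ weights is then a martingale with a bounded number of steps. This gives unbiasedness. Orthogonality of the increments gives
$$E\|\tilde M(\beta)-M(\beta)\|^2\le b_m^2\Big(E\sum_iw_i^2-n\Big).$$
The final weights sum to $n$ and are at most $\max(1,n/m)$. So the last factor is at most $n^2/m$. □

**Lemma A.1.** *Let $F$ be $L$-Lipschitz, satisfy (4), and vanish at $\beta^\circ\in\Theta$. Let $r>0$. Suppose that every point of $\Theta$ at distance $r$ from $\beta^\circ$ is within $\kappa r/(5L)$ of a point of a set $\mathcal N\subset\Theta$. If $\|G-F\|\le\kappa r/4$ on $\mathcal N$, then every root of $G$ is at distance less than $2r$ from $\beta^\circ$.*

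*Proof.* Suppose that $\tilde\beta=\beta^\circ+su$ is a root, with $\|u\|=1$ and $s\ge2r$. Choose $\beta=\beta^\circ+ru+e\in\mathcal N$ with $\|e\|\le\kappa r/(5L)$. Then $\|G(\beta)-F(\beta^\circ+ru)\|\le\kappa r/2$. Hence $-G(\beta)^Tu\ge\kappa r/2$ and $\|G(\beta)\|\le2Lr$. It follows that
$$G(\beta)^T(\beta-\tilde\beta)=-(s-r)G(\beta)^Tu+G(\beta)^Te\ge\kappa r^2/2-2\kappa r^2/5>0,$$
which contradicts (1). □

*Proof of Theorem 4.1.* Given the data, the compression errors of different cells are independent and centered. Since $\sum_{k\in I}n_k^2\le nN$, Theorem 3.1 gives
$$E\|\tilde M_I(\beta)-M_I(\beta)\|^2\le Nnb_m^2/m.\tag{7}$$
Also, $E\|M_I(\beta)-NP_I\psi(\beta)\|^2\le NB^2$. Apply Lemma A.1 with $F=P_I\psi$, $r=t/2$, and $G=\tilde M_I/N$ or $G=M_I/N$. The set $\mathcal N$ can be chosen with at most $C$ points. Chebyshev's inequality proves (a).

For (b), we first derive continuity in mean square. Let $e$ be a unit vector and let $0<t\le\operatorname{dist}(\beta_I,\partial\Theta)$. Monotonicity between $\beta_I+te$ and $\beta$ gives
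$$e^T\{\psi(z,\beta_I)-\psi(z,\beta)\}\le e^T\{\psi(z,\beta_I)-\psi(z,\beta_I+te)\}+2B\|\beta-\beta_I\|/t.$$
The first term on the right is nonnegative and has $P_I$-mean at most $Lt$. Summing positive parts over the $2p$ signed coordinate vectors, we obtain
$$P_I\|\psi(\cdot,\beta)-\psi(\cdot,\beta_I)\|^2\le4pB\big(Lt+2B\|\beta-\beta_I\|/t\big).\tag{8}$$
Take $t=\min\{N^{-1/4},\operatorname{dist}(\beta_I,\partial\Theta)\}$. By (5), the right side tends to zero when $\|\beta-\beta_I\|=O(N^{-1/2})$.

Fix $R,\epsilon>0$ and put $F=P_I\psi+M_I(\beta_I)/N$. By Fact A.1, for large $N$ this map has a zero $\beta^\circ$ within $R/\sqrt N$ of $\beta_I$, except with probability at most $B^2/(\kappa R)^2$. Put $r=\epsilon/\sqrt N$. Let $\mathcal N$ be a nonrandom $\kappa r/(5L)$-net of the ball of radius $(R+\epsilon)/\sqrt N$ about $\beta_I$, with cardinality bounded in $N$.

By (7) and (8), both $M_I/N-F$ and $\tilde M_I/N-F$ are $o_P(N^{-1/2})$ on $\mathcal N$. Lemma A.1 therefore gives
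$$\limsup P(\sqrt N\|\tilde\beta_I-\hat\beta_I\|\ge4\epsilon)\le B^2/(\kappa R)^2.$$
Let $R\to\infty$. □

The next lemma turns a large width into many nearly uncorrelated quantities that a store must remember.

**Lemma A.2.** *Let $\phi_0,\dots,\phi_m$ be continuous, with $b=b(\phi_0,\dots,\phi_m)>0$. For $\theta\in\Theta$ and $1\le j\le p$, let $f_{\theta j}$ be the projection onto $\mathcal H$ of the vector of $j$th coordinates $(\phi_{ij}(\theta))_{i=0}^m$. There are an operator $0\prec\Gamma\preceq\mathrm{Id}$ on $\mathcal H$, a number $v\in[mb^2/(2p),mb^2/p]$, and a finitely supported distribution $\nu$ of $(\theta,j)$ such that:*

*(i) $f_{\theta j}^T\Gamma f_{\theta j}\le v$ for all $(\theta,j)$, with equality on the support of $\nu$;*

*(ii) the vectors $u_{\theta j}=\Gamma^{1/2}f_{\theta j}/\sqrt v$ satisfy $E_\nu uu^T\preceq(2/m)\mathrm{Id}$.*

*Proof.* Put $\lambda=b^2/p$. Maximize $\log\det(\lambda\,\mathrm{Id}+G)$ over the compact convex hull of the operators $f_{\theta j}f_{\theta j}^T$. Write a maximizer as $G=E_\nu ff^T$, with $\nu$ finitely supported. Set
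$$\Gamma=\lambda(\lambda\,\mathrm{Id}+G)^{-1},\qquad v=\operatorname{tr}(\Gamma G)=\lambda(m-\operatorname{tr}\Gamma).$$
Differentiating in the direction $ff^T-G$ gives $f^T\Gamma f\le v$ for every $f=f_{\theta j}$. The $\nu$-mean of the left side is $v$, which proves (i).

Now use in (2) a random unit vector with $Eaa^T=\Gamma/\operatorname{tr}\Gamma$. By (i), $b^2\le pv/\operatorname{tr}\Gamma$. This says that $\operatorname{tr}\Gamma\le m-\operatorname{tr}\Gamma$, so $\lambda m/2\le v\le\lambda m$. Finally, $E_\nu uu^T=\lambda(\mathrm{Id}-\Gamma)/v\preceq(2/m)\mathrm{Id}$. □

**Lemma A.3.** *Assume (C1) and (C2). Let $R_0,\dots,R_m$ be distributions whose mean scores $\phi_i=R_i\psi$ satisfy*
$$\frac1{m+1}\sum_i\|\phi_i(\beta)-\phi_i(\beta')\|\le\frac L2\|\beta-\beta'\|.\tag{9}$$
*Then the statement of Theorem 4.2 holds with $b_m$ replaced by $b=b(\phi_0,\dots,\phi_m)$.*

*Proof.* Take $\Gamma,v,\nu$ from Lemma A.2. Define
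$$T=\Big\lfloor\frac{\eta D}{2\eta+2B}\Big\rfloor,\qquad A=\frac{2(1+4\sqrt p)}\kappa,\qquad\delta=\delta_0e^{-64S/m},$$
$$\sigma=\frac{\delta\sqrt{vT}}{2(m+1)D},\qquad r=A\sigma.$$
Since $\sigma\le\delta b\le\sqrt2B\delta$, we can choose the constant $\delta_0\le1$ so that
$$\delta_0\le\kappa/(4L),\qquad4LA\delta_0\le e^{-12},\qquad2r\le\rho.$$
For $D\ge C\log n$, the integer $T$ has order $D$. Thus, for suitable constants in (6),
$$r\ge\delta r\ge\varepsilon/\sqrt D\ge(nD)^{-1/2}.\tag{10}$$
We construct a random cube and an independent random query.

*Step 1: the random cells.* Form $\lfloor K/(4T)\rfloor$ groups of $T$ pairs of cells. The number $K_0$ of pairs lies between $K/8$ and $K/4$. Independently for each pair $l$, let $g_l$ be a standard Gaussian vector in $\mathcal H$, conditioned on $x_l=\Gamma^{1/2}g_l$ having all coordinates in $[-1,1]$.

By Fact A.2, the conditioning event has probability at least $(2/3)^{m+1}\ge e^{-m}$. Hence $g=(g_l)$ satisfies
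$$\mathrm{KL}(g\,\|\,N(0,\mathrm{Id}))\le K_0m,\qquad Eg=0,\qquad Egg^T\preceq\mathrm{Id}.\tag{11}$$
The two cells of pair $l$ have distributions
$$P_{l,\pm}=\frac12Q_0+\frac1{2(m+1)}\sum_i(1\pm\delta x_{li})R_i.$$
These are probability distributions because $x_l\in\mathcal H$ and $|\delta x_{li}|\le1$. They lie in $\mathcal P$ by (C1), (C2) and (9). Let $\bar P$ be the same distribution with $x_l=0$.

*Step 2: cells that position the root.* Let $\ell$ be the least positive integer with $2^\ell\ge2ABJ\sqrt n$. Since $D\ge C\log n$, we may assume that $J\ell\le T$. Include in the cube $D$ cells with distribution $Q_k$ for each $0\le k\le J$. For each $1\le k\le J$ and $1\le i\le\ell$, also include one cell with distribution $(1-2^{-i})Q_0+2^{-i}Q_k$. This uses at most $(J+2)D\le K/2$ cells. Give all remaining cells the distribution $Q_0$.

For $\theta\in\Theta$, choose $\theta'\in\Theta$ within $2r$ of $\theta$ and at distance at least $2r$ from $\partial\Theta$. The vector $-T(\bar P\psi+Q_0\psi)(\theta')/(D-2T)$ has norm at most $\eta$. By (C2), there are numbers $a_k\ge0$ with
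$$a_0\ge T,\qquad\sum_ka_k=D-T,\qquad T\bar P\psi(\theta')+\sum_ka_kQ_k\psi(\theta')=0.$$
For each $k\ge1$, select $\lfloor a_k\rfloor$ cells of type $Q_k$, together with the mixed cells indicated by the first $\ell$ binary digits of the fractional part of $a_k$. This selects at most $D-2T+J\ell\le D-T$ cells. Add cells of type $Q_0$ to obtain a set $I_\theta$ of exactly $D-T$ cells.

Let $F_\theta$ be the average mean score of these cells and $T$ copies of $\bar P$. It is $L$-Lipschitz and does not depend on $g$. By (10),
$$\|F_\theta(\theta')\|\le2BJ2^{-\ell}/D\le\sigma.\tag{12}$$

*Step 3: the query.* Independently of the cube and of each other, draw $(\theta,j)$ from $\nu$, a uniform group, and uniform signs $s_l$. Call these variables the *labels*. The query $I$ consists of $I_\theta$ and the cells $(l,s_l)$ with $l$ in the chosen group. Then $P_I\psi=F_\theta+\Delta$, where
$$\Delta(\beta)=\frac\delta{2(m+1)D}\sum_{l\text{ in the group}}s_l\sum_ix_{li}\phi_i(\beta).$$
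By (9), $\Delta$ is $\delta L$-Lipschitz. Its $j$th coordinate at $\theta$ is $\sigma Y$, where $Y=\omega^Tg$. Here $\omega$ is the unit vector whose $l$th block is $s_lu_{\theta j}/\sqrt T$ for $l$ in the group, and zero otherwise. Averaging over the signs removes the off-diagonal blocks of $\omega\omega^T$. Lemma A.2(ii) then gives
$$E\omega\omega^T\preceq\frac2{K_0m}\mathrm{Id}.\tag{13}$$

By Lemma A.2(i) and (11), $E\|\Delta(\theta)\|^2\le p\sigma^2$. Thus the event $\mathcal E=\{\|\Delta(\theta)\|\le4\sqrt p\,\sigma\}$ has probability at least $15/16$. On $\mathcal E$, (12) gives
$$\|P_I\psi(\theta')\|\le(1+4\sqrt p)\sigma+2\delta Lr\le\kappa r.$$
By Fact A.1, $\beta_I$ exists within $r$ of $\theta'$. It is therefore within $3r$ of $\theta$ and at least $r$ from $\partial\Theta$.

We may project the answer $\check\beta_I$ onto $\Theta$, since this cannot increase its error. Let $\hat Y$ be the $j$th coordinate of $-F_\theta(\check\beta_I)/\sigma$. Suppose that $\mathcal E$ holds and $\|\check\beta_I-\beta_I\|\le\delta r$. Since $F_\theta(\beta_I)=-\Delta(\beta_I)$,
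$$|Y-\hat Y|\le\frac{\|\Delta(\theta)-\Delta(\beta_I)\|+\|F_\theta(\check\beta_I)-F_\theta(\beta_I)\|}\sigma\le4LA\delta.\tag{14}$$

*Step 4: the store cannot predict $Y$.* Let $Z$ consist of the stored value and the shared randomness. Its mutual information with $g$ is at most $KS\log2\le8K_0S$. By (11) and the chain rule,
$$E\,\mathrm{KL}\big(\operatorname{law}(g\mid Z)\,\|\,N(0,\mathrm{Id})\big)\le K_0(m+8S).$$
The labels are independent of $(g,Z)$. Apply Fact A.3 to the conditional law of $g$, using (13). This gives
$$E\,\mathrm{KL}\big(\operatorname{law}(Y\mid Z,\text{labels})\,\|\,N(0,1)\big)\le2+16S/m.$$
The prediction $\hat Y$ is a function of $Z$ and the labels. If $Y$ were standard normal and independent of these, the event $|Y-\hat Y|\le4LA\delta$ would have probability at most $4LA\delta\le e^{-12-64S/m}$. For any event $\mathcal A$, we have $P(\mathcal A)\log\{1/Q(\mathcal A)\}\le\mathrm{KL}(P\|Q)+\log2$. Hence
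$$P(|Y-\hat Y|\le4LA\delta)\le\frac{3+16S/m}{12+64S/m}=\frac14.$$

By (14), with probability at least $11/16$, the event $\mathcal E$ holds and $\|\check\beta_I-\beta_I\|>\delta r$. The event $\mathcal E$ depends only on $g$ and the labels. We can therefore fix their values so that $\mathcal E$ holds and the conditional probability of this error is at least $1/2$. Now apply (10). □

*Proof of Theorem 4.2.* Take the $R_i$ to be point masses with $b\ge b_m/2$. Condition (C3) gives (9), so Lemma A.3 applies. □

*Proof of Corollary 4.3.* If $m\ge m^*=m^*(n)$, then $nb_m^2/m\le nb_{m^*}^2/m\le m^*/m$. Part (a) follows from Theorem 4.1(b).

For (b), put $m=\lceil S\rceil$. Eventually $m<m^*$, and
$$nb_m^2/m\ge nb_{m^*-1}^2/m>(m^*-1)/m\to\infty.$$
Thus $\sqrt n\,\varepsilon\to\infty$ in (6). Apply Theorem 4.2 with $D$ of order $\log n$. The resulting queries satisfy (5), and $\sqrt N\|\check\beta_I-\beta_I\|\ge\sqrt n\,\varepsilon$ with probability at least $1/2$. Meanwhile, $\sqrt N\|\hat\beta_I-\beta_I\|=O_P(1)$ by Theorem 4.1(a). □

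*Proof of Corollary 4.4.* If $q<\infty$, any $q+2$ score functions are affinely dependent. So $b_{q+1}=0$, and with $m=q+1$ every move preserves the estimating function.

If $q=\infty$, there are $m+1$ linearly independent score functions for every $m$. The minimum in (2) is attained, so $b_m>0$. Since $S=O(\log n)$, we can fix $m$ with $CS/m\le(\log n)/4$ for all large $n$. Then $\sqrt n\,\varepsilon\to\infty$, and the preceding proof applies. □

*Proof of Theorem 5.1.* Put $d=p-1$, and write $\beta=(t,s)$ for the intercept and slopes.

*The conditions.* Condition (C1) is immediate, as is (C3) for the first two scores. For (C2), let $x$ be uniform on $p$ linearly independent design points $x_1,\dots,x_p$. For $e\in\{-1,1\}^p$, define $Q_e$ by giving $y$ at $x_j$ the distribution $N(e_jR,1)$. In the logistic case, use the Bernoulli distribution with mean $\mu(e_jR)$ instead.

Then $Q_e\psi(\beta)=p^{-1}\sum_jc_{ej}(\beta)x_j$ for scalar functions $c_{ej}$. For large fixed $R$, we have $e_jc_{ej}(\beta)\ge c$ on $\Theta$. Given a unit vector $w$, choose $e_j$ to be the sign of $x_j^Tw$. This gives
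$$w^TQ_e\psi(\beta)\ge cp^{-1}\sum_j|x_j^Tw|\ge\eta$$
for some fixed $\eta>0$. By separation, the convex hull contains the ball of radius $\eta$. Each $Q_e\psi$ is smooth with negative definite derivative on $\Theta$. Thus (C2) holds for small $\kappa$ and large $L$.

*Logistic upper bound.* The values $x^T\beta$ lie in a fixed interval on which $\mu$ is analytic. There $\mu$ is within $Ce^{-ck}$ of a polynomial of degree $k$. For large $m$, take $k$ to be a sufficiently small multiple of $m^{1/d}$. Counting dimensions, we find a unit vector $a$ that annihilates $(y_ix_i)_i$ and all polynomials in $u_i$ of degree at most $k+1$. Then $a\in\mathcal H$ and $\|\sum_ia_i\psi(z_i,\beta)\|\le C\sqrt m\,e^{-ck}$ on $\Theta$. This proves the upper bound.

*Logistic lower bound.* Since $b_m$ is nonincreasing, it suffices to treat $m+1=(k+1)^d$. Take $y_i=0$, and let $u_i$ run through $\{0,1/k,\dots,1\}^d$. Put $H_a(t,s)=\sum_ia_i\mu(t+u_i^Ts)$. One value of an optimal vector in (2) has probability at least $1/m$. It therefore suffices to show that $\sup_\Theta|H_a|\ge e^{-Ck}$ for every unit vector $a$.

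The function $H_a$ is holomorphic and bounded by $\sqrt{m+1}$ on the set $\sum_j|\operatorname{Im}\beta_j|<1$. Let $\mathcal K$ be the compact set where $t\in[0,1]$ and the complex slopes satisfy $|s_j|\le1/(2p)$. Fix a bounded connected open subset of that region containing $\Theta$ and $\mathcal K$. A real ball is not pluripolar, so the two-constants theorem [17] gives $\gamma_0\in(0,1)$ such that $\sup_{\mathcal K}|H|\le(\sup_\Theta|H|)^{\gamma_0}$ for every holomorphic $H$ bounded by one on this subset. Hence
$$\sup_{\mathcal K}|H_a|\le\sqrt{m+1}\,\big(\sup_\Theta|H_a|\big)^{\gamma_0}.\tag{15}$$

For a multi-index $\alpha$, we have $\partial_s^\alpha H_a(t,0)=\mu^{(|\alpha|)}(t)\sum_ia_iu_i^\alpha$. Since $\mu'=\mu-\mu^2$, the derivative $\mu^{(l)}$ is a polynomial in $\mu$ of degree $l+1$ with leading coefficient $\pm l!$. Chebyshev's lower bound for monic polynomials gives $\max_{[0,1]}|\mu^{(l)}|\ge l!\,c^{l+1}$. Cauchy's inequality and $\alpha!\le|\alpha|!$ now yield
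$$\Big|\sum_ia_iu_i^\alpha\Big|\le C^k\sup_{\mathcal K}|H_a|,\qquad\alpha\in\{0,\dots,k\}^d.$$
The absolute coefficients of the $i$th Lagrange polynomial on $\{0,1/k,\dots,1\}$ sum to at most $2^kk^k/\{i!(k-i)!\}\le(4e)^k$. Taking products of these polynomials gives
$$(m+1)^{-1/2}\le\max_i|a_i|\le C^k\sup_{\mathcal K}|H_a|.$$
Together with (15), this proves the claim.

*Huber and quantile upper bounds.* By the minimax theorem, applied to the compact convex set of matrices $Eaa^T$, the quantity (2) equals
$$\sup_\nu\ \min_{a\in\mathcal H,\ \|a\|=1}\int\Big\|\sum_ia_i\psi(z_i,\beta)\Big\|^2d\nu(\beta),\tag{16}$$
where $\nu$ ranges over finitely supported distributions on $\Theta$. Fix $\nu$. Clipping $y$ to a large fixed interval does not change the score on $\Theta$. We may thus assume that the records lie in a fixed box in $\mathbb R^p$.

Choose a random halfspace as follows. With probability $1/2$, take $\{y-x^T\beta<t_0\}$, where $\beta\sim\nu$ and $t_0$ is a uniformly chosen breakpoint of the score ($\pm h$ for Huber, $0$ for quantile). Otherwise, cut the box at a uniform position along a uniform coordinate. Define the distance between two records as the probability that this halfspace separates them.

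Any $l$ halfspaces produce $O(l^p)$ membership patterns. Under this condition, Haussler's packing lemma ([11]; [21, Section 5.3]) states that an $r$-separated set has at most $Cr^{-p}$ points. Let $q$ be the dimension of the space of polynomials of degree at most two on $\mathbb R^p$. For $r=Cm^{-1/p}$ with $C$ large, some ball of radius $r$ therefore contains $q+1$ records. Choose a unit vector $a$, supported on these records, that annihilates all such polynomials.

These records have Euclidean diameter $O(r)$. Outside a set of $\beta$ of $\nu$-probability $O(r)$, no breakpoint separates them. The score then agrees on them with a polynomial of degree at most two, so the sum in (16) vanishes. On the exceptional set, the sum is $O(1)$ for the quantile score. It is $O(r)$ for the Huber score, which is Lipschitz in $z$. Thus $b_m^2\le Cr$ and $b_m^2\le Cr^3$, respectively. Bounded values of $m$ are covered by enlarging $C$.

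*Huber and quantile lower bounds.* By subtracting a linear function from $y$, we may center $\Theta$ at zero. Put $\varrho=\rho/4$, or $\varrho=\min(\rho,2h)/4$ in the Huber case. Then $\Theta$ contains the box
$$\mathcal B=\{|t|\le3\varrho,\ \|s\|_\infty\le\varrho/p\}.$$
First take $m+1=\ell^p$ with $\ell\ge2$. For $i=(i_0,i')\in\{0,\dots,\ell-1\}^p$, put $y_i=\varrho i_0/\ell$ and $u_i=i'/\ell$. Set
$$w_0=\pi p/\varrho,\qquad w_1=w_0+2\pi/\varrho,\qquad\zeta=1/(w_1\ell).$$
For a unit vector $a\in\mathcal H$, define
$$H_a(t,s)=\sum_ia_i\Lambda\big((t+u_i^Ts-y_i)/\zeta\big),\qquad\Lambda(w)=\min\{1,\max(0,w)\}.$$
For $\|s\|_\infty\le\varrho/p$, this function vanishes outside $-\varrho\le t\le3\varrho$.

Let $\hat a(\xi)=\sum_ia_ie^{-\sqrt{-1}\,i\cdot\xi}$ and $\chi(w)=\sin(w/2)/(w/2)$. The Fourier transform of $\partial_tH_a$ at frequency $\ell w$ has modulus $|\hat a(\varrho w,-ws)\chi(w/w_1)|$. By Plancherel's theorem,
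$$\int H_a(t,s)^2dt=\frac1{2\pi\ell}\int|\hat a(\varrho w,-ws)|^2\chi(w/w_1)^2\,\frac{dw}{w^2}.$$
Restrict the last integral to $[w_0,w_1]$, where $\chi(w/w_1)\ge1/2$, and integrate over $s$. For each such $w$, the vector $-ws$ covers a full period of $\hat a$ in its last $d$ arguments. The first argument also covers a full period as $w$ varies. Parseval's identity gives
$$\int_{\mathcal B}H_a^2\ge c/\ell.\tag{17}$$

For the Huber score, use the records $(u_i,y_i+h)$. On $\mathcal B$, the first coordinate of $\sum_ia_i\psi(z_i,\beta)$ is $V_a(t,s)=-\sum_ia_i(t+u_i^Ts-y_i)_+$. Since $V_a(t-\zeta,s)-V_a(t,s)=\zeta H_a(t,s)$, (17) gives $\int_{\mathcal B}V_a^2\ge c\ell^{-3}$. Bounding the supremum in (2) below by the average over $\mathcal B$, we get $b_m^2\ge cm^{-3/p}$.

For the quantile score, let $R_i$ have $u=u_i$ and $y$ uniform on $[y_i,y_i+\zeta]$. The first coordinate of $\sum_ia_iR_i\psi$ is $-H_a$, so (17) gives
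$$b(R_0\psi,\dots,R_m\psi)^2\ge cm^{-1/p}.\tag{18}$$
The function $H_a$ is an average of translates in $t$ of the corresponding function for the point masses $(u_i,y_i)$. By Jensen's inequality, $b_m^2\ge cm^{-1/p}$ as well.

Under the average of the $R_i$, the conditional density of $y$ given $u$ is at most $w_1$. Hence (9) holds when $L\ge2pw_1$. Lemma A.3, (18) and the upper bound on $b_m$ now prove Theorem 4.2 for this score. Corollary 4.3 follows as before.

For general $m$, use the next integer of the form $\ell^p-1$, which is at most $Cm$. The orders of $m^*(n)$ follow from (3). □

*Proof of Theorem 5.2.* By Theorem 5.1, $nb_m^2/m\to0$ when $m$ is a large multiple of $(\log n)^{p-1}$. Round the stored covariates and weights to precision $(nK)^{-3}$. This takes $O(\log n)$ bits per record and preserves monotonicity. The score is bounded and Lipschitz in $u$, so $\tilde M_I/N$ changes by $o(N^{-1/2})$ uniformly. The proof of Theorem 4.1(b) is unaffected.

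Conversely, take $m$ to be a small multiple of $(\log n)^{p-1}$, so that $b_m/\sqrt m\ge n^{-1/8}$ for large $n$. If $S\le c(\log n)^p$ with $c$ small, then $e^{-CS/m}\ge n^{-1/8}$. Thus $\sqrt n\,\varepsilon\to\infty$, and the proof of Corollary 4.3(b) applies. □

*Proof of Theorem 6.1.* We may assume that $b_m>0$. Use the $R_i$ from the proof of Theorem 4.2, or from (18) for the quantile score. Follow the proof of Lemma A.3 with $D$ replaced by $N$, a single vector $g_1$, and
$$\sigma=\frac{\delta T\sqrt v}{2(m+1)N}.$$
Draw the first $T$ observations from $P_{1,+}$. Draw the others from $\sum_ka_kQ_k/(N-T)$, with the $a_k$ of Step 2. No rounding is needed, and $F_\theta(\theta')=0$. Step 3 now holds with $Y=u_{\theta j}^Tg_1$.

Let $Z$ be the memory after $T$ observations, together with the algorithm's randomness. The pair $(\theta,j)$ and the later observations are jointly independent of $(g_1,Z)$, so they can serve as the labels. By Lemma A.2(ii) and Fact A.3, the mean conditional relative entropy of $Y$ is at most $2+2S/m$. The rest of Step 4 applies. It gives an error of at least $\delta r\ge c\,b_mm^{-1/2}e^{-128S/m}$ with probability at least $1/2$. □
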